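# A short proof of the Dey–Molinaro–Wang bound for sparse cutting-planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Molinaro and Wang proved that sparse cuts approximate a packing mixed integer linear program (MILP) within the fractional mixed chromatic number of its interaction graph. We prove this theorem in full generality by a single exchange argument. The argument names the cuts that are needed and never examines the integer hull or its projections. Cuts of the same form give short proofs of the companion bounds for covering problems and for arbitrary constraint matrices. We also build tight instances for all three bounds from the axis-parallel lines of a grid. These show that the packing bound is tight for every graph and every list of supports.

## 1 Introduction

### 1.1 Motivation and goal

How much is lost when a solver accepts only cuts with prescribed small supports? Dey, Molinaro and Wang [1] bounded the loss using only those supports and the zero pattern of the constraint matrix. Their central result [1, Theorem 11] concerns packing problems. It is restated in the survey [2], and Cifuentes, Dey and Xu [3] prove bounds of a similar kind for Lagrangian duals of tree-structured packing and covering programs. The only earlier proof of the theorem that we know is the original one.

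That proof [1, Section 5.1] has four steps:

1. Describe the sparse closure through projections of the integer hull.
2. Write a projected point as a convex combination, and compare it with an optimal solution chosen separately for each support.
3. Assemble these separate solutions into one feasible solution for each color class.
4. Sum over a fractional coloring.

Our goal is to do without the first three steps. We take one optimal solution for a whole color class and read the cuts off it. They are valid because a feasible point violating one of them could be exchanged into that solution and improve it. We keep the fourth step from [1], together with the observation that no row meets two parts of a color class. Both come directly from the definitions in the statement.

### 1.2 The nature of the simplifications

Every cut in our proofs of the bounds has a piece of the objective function as its left-hand side.

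1. For packing problems, one exchange replaces steps 1–3 above.
2. For covering problems, we count how often each variable is paid for. No estimate for individual color classes is needed.
3. For arbitrary matrices, one sum of cuts replaces two lemmas and a weighted average.
4. For tightness, [1] gives separate constructions for several special graphs, the harder ones using affine designs of prime order. We use the lines of a grid throughout.

The ingredients have precedents. The exchange is an ordinary cut-and-paste argument. Chen, Günlük and Lodi [4] combine cuts on individual blocks to recover the Dantzig–Wolfe bound. Counting frequencies is familiar from set covering [5]. Our tight instances borrow two ideas from [1]: using different families of solutions with a common average, and giving each covering scenario an expensive variable that satisfies all its rows. A grid also appears in the covering construction of [1], alongside an affine design.

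Section 2 contains the definitions and statements, Section 3 concludes, and Section 4 has the proofs. Theorem numbers of [1] refer to its arXiv version.

## 2 Main results

### 2.1 Notation and basic definitions

Let $P\subseteq\mathbb R^n_+$ be the set of feasible solutions of a MILP, $P^{LP}$ its linear relaxation, and $z^I$ its optimal value. All data are rational, so a feasible MILP with bounded objective has an optimal solution [6]. This fact is also implicit in [1].

For $N\subseteq[n]$, let $x_N\in\mathbb R^n$ agree with $x$ on $N$ and vanish elsewhere. A *sparse cut on $N$* is a linear inequality that is valid for $P$ and has zero coefficients outside $N$.

Each problem below comes with a graph $G=(V,E)$ and a set $N(v)$ of variables for each node $v$. For $S\subseteq V$, put $N(S)=\bigcup_{v\in S}N(v)$ and abbreviate $x_{N(S)}$ to $x_S$.

**Definition 1 (Closure).** A *support list* is a family $\mathcal V$ of subsets of $V$. A set $S\subseteq V$ is *allowed* if it lies inside a member of $\mathcal V$. The closure $P^{\mathcal V}$ consists of the points of $P^{LP}$ that satisfy all sparse cuts on $N(S)$, for all $S\in\mathcal V$. Its optimal value is $z^{\mathcal V}$.

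Thus a valid inequality supported on $N(S)$, with $S$ allowed, holds on $P^{\mathcal V}$. We assume that $\mathcal V$ covers $V$, since otherwise the parameters below are infinite or undefined.

**Definition 2 (Mixed chromatic numbers [1]).** A *mixed stable set* is a family $\mathcal M$ of pairwise disjoint allowed sets, no two of which are joined by an edge. Write $U(\mathcal M)$ for its union. The *fractional mixed chromatic number* is
$$
\eta^{\mathcal V}(G)=\min\Big\{\sum_{\mathcal M}y_{\mathcal M}\ :\ y\ge0,\ \sum_{\mathcal M:\,v\in U(\mathcal M)}y_{\mathcal M}\ge1\ \text{ for all }v\in V\Big\}.\tag{1}
$$
Requiring $y$ to be integral gives the *mixed chromatic number* $\bar\eta^{\mathcal V}(G)$.

### 2.2 Packing problems

Let $A,b,c\ge0$ and $\mathcal L\subseteq[n]$, and consider
$$
\text{(P)}\qquad\max\{c^Tx:\ Ax\le b,\ x\ge0,\ x_j\in\mathbb Z\text{ for }j\in\mathcal L\}.
$$
Partition the variables into blocks $N(v)$, $v\in V$. In the *packing interaction graph* $G$, two nodes are adjacent when some row of $A$ has a nonzero entry in each of their blocks. The main theorem is the following.

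**Theorem 3 ([1, Theorem 11]).** *For every problem* (P), *every partition of its variables and every support list,*
$$z^{\mathcal V}\le\eta^{\mathcal V}(G)\,z^I.$$

Tightness is shown in [1] for particular lists on stars and cycles. In fact it always holds.

**Theorem 4 (Tightness for every graph).** *For every graph $G$, support list $\mathcal V$ and $\epsilon>0$, some problem* (P) *with interaction graph $G$ has $z^I>0$ and $z^{\mathcal V}\ge(\eta^{\mathcal V}(G)-\epsilon)z^I$.*

**Example 5 (Two-stage stochastic problem).** With $k$ scenarios, $G$ is a star with $k$ leaves, and scenario-specific cuts correspond to $\mathcal V=E$. In (1), give weight $1/k$ to each edge and weight $1-1/k$ to the family of all singleton leaves. In the dual of (1), give weight $1/k$ to each leaf and $1-1/k$ to the center. Both solutions are feasible and have value $2-1/k$. So this is the exact worst-case ratio, as found in [1].

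**Example 6 (Cycles).** Let $G$ be a $K$-cycle and $\mathcal V=E$. A mixed stable set never covers three consecutive nodes, so $\eta^{\mathcal V}(G)\ge K/\lfloor 2K/3\rfloor$. Theorem 4 therefore gives all three lower bounds of [1, Theorem 17].

### 2.3 Covering problems

Again let $A,b,c\ge0$, and consider a feasible problem
$$
\text{(C)}\qquad\min\{c^Tx:\ Ax\ge b,\ x\ge0,\ x_j\in\mathbb Z\text{ for }j\in\mathcal L\},
$$
possibly with upper bounds on the variables. Now partition the *rows* of $A$ into blocks $v\in V$, and let $N(v)$ be the set of variables appearing in block $v$. In the *covering interaction graph* $G$, distinct nodes $u,v$ are adjacent when $N(u)\cap N(v)\ne\emptyset$.

**Theorem 7.** *Let $\mathcal F$ be a family of allowed sets covering $V$. If each variable lies in $N(S)$ for at most $f$ sets $S\in\mathcal F$, then $z^I\le f\,z^{\mathcal V}$. In particular,*
$$z^I\le\bar\eta^{\mathcal V}(G)\,z^{\mathcal V}.$$

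The displayed bound is [1, Theorem 22]. For a two-stage problem with $K$ scenarios, take one row block per scenario and let $\mathcal V$ be the list of singletons. The resulting factor $K$ cannot be improved.

**Theorem 8 ([1, Theorem 24]).** *For every $K\ge2$ and $\epsilon>0$, some two-stage covering problem with $K$ scenarios has $z^I>0$ and $z^I\ge(K-\epsilon)z^{\mathcal V}$ for this list.*

### 2.4 Packing-type problems with an arbitrary matrix

Return to Section 2.2, but let $A$ and $b$ have entries of any sign. We keep $c\ge0$ and assume feasibility. Let
$$
\rho(\mathcal V)=\min\Big\{\sum_{S\in\mathcal V}y_S\ :\ y\ge0,\ \sum_{S\ni v}y_S\ge1\ \text{ for all }v\in V\Big\}.\tag{2}
$$
Following [1], let $D_{\mathcal V}$ be the largest average set size of a subfamily of $\mathcal V$ that covers $V$.

**Theorem 9.** *We have $z^{\mathcal V}\le\rho(\mathcal V)\,z^I\le(|V|+1-D_{\mathcal V})\,z^I$.*

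The outer inequality is [1, Theorem 26].

**Theorem 10.** *For every connected graph $G$ and every support list $\mathcal V$, some problem of this type with interaction graph $G$ has $z^I=1$ and $z^{\mathcal V}=\rho(\mathcal V)$.*

On a star, $\rho=|V|$ for the list of singletons and $\rho=|V|-1$ for the list of edges. This gives [1, Theorems 28 and 30].

## 3 Conclusions

Each of the three bounds is obtained by adding up explicit cuts whose coefficients are copied from $c$. For packing problems, few such cuts are needed. A basic optimal solution of (1) uses at most $|V|$ mixed stable sets, and the proof takes one cut for each of their members. These cuts and $x\ge0$ already give the bound of Theorem 3, even without the rows $Ax\le b$.

## 4 Proofs

### 4.1 Proofs for packing problems

#### 4.1.1 Proof of Theorem 3

We may assume $z^I<\infty$. Fix a mixed stable set $\mathcal M$ with union $U$. Let $p$ be a best feasible solution among those supported on $N(U)$; the zero vector is one such feasible solution. We claim that for each $S\in\mathcal M$ the inequality
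$$
c^Tx_S\le c^Tp_S\tag{3}
$$
is valid for $P$.

Take $q\in P$ and exchange its $S$-part into $p$:
$$r=p-p_S+q_S.$$
Each coordinate of $r$ comes from $p$ or $q$, so $r$ meets the sign and integrality constraints. Now consider a row $A_i$.

- If $A_i$ vanishes on $N(S)$, then $A_ir=A_ip\le b_i$.
- Otherwise $A_i$ vanishes on $N(U\setminus S)$, since no edge joins $S$ to $U\setminus S$. Then $A_ir=A_iq_S\le A_iq\le b_i$.

So $r$ is feasible and supported on $N(U)$. Hence $c^Tr\le c^Tp$, which is (3) for $x=q$.

Since $S$ is allowed, every $x\in P^{\mathcal V}$ satisfies (3). Summing over $S\in\mathcal M$ gives $c^Tx_U\le c^Tp\le z^I$. Finally, let $y$ be optimal in (1). As $c,x\ge0$ and every node is covered with weight at least one,
$$
c^Tx\le\sum_{\mathcal M}y_{\mathcal M}\,c^Tx_{U(\mathcal M)}\le\eta^{\mathcal V}(G)\,z^I.\qquad\blacksquare
$$

#### 4.1.2 Proof of Theorem 4

We first describe the grid used in all the tight instances. For $t,d\ge2$, let $\Gamma=[t]^d$ and $\theta=t^{1-d}\le\frac12$. An *$i$-line* is a set of $t$ points of $\Gamma$ that agree in all coordinates except the $i$th. We use three immediate facts.

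- **(F1)** The $i$-lines partition $\Gamma$ into $t^{d-1}$ sets. Their incidence vectors therefore average to $\theta\mathbf 1$, whatever $i$ is.
- **(F2)** Two distinct lines share at most one point.
- **(F3)** A point that agrees on $N$ with an average of feasible solutions satisfies every sparse cut on $N$.

**Construction.** Enumerate $\mathcal V$ as $S_1,\dots,S_d$, repeating a set if necessary so that $d\ge2$. Put $\eta=\eta^{\mathcal V}(G)$. Linear programming duality applied to (1) gives rational node weights $w\ge0$ with $w(V)=\eta$ and $w(U(\mathcal M))\le1$ for every mixed stable set $\mathcal M$.

Block $v$ has one binary variable per point of $\Gamma$, so it selects a set $X_v\subseteq\Gamma$. We maximize $\sum_vw_v|X_v|$ under two rules:

- **(a)** For each node $v$, the set $X_v$ lies in an $i$-line for some $i$ with $v\in S_i$.
- **(b)** For each edge $uv$, if $|X_u|\ge2$ and $|X_v|\ge2$, then one line contains $X_u\cup X_v$.

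Both rules remain true when points are deleted, so they can be written as packing constraints. For each rule and each violating assignment to its one or two blocks, let $F$ be the set of variables assigned $1$, and impose $\sum_{j\in F}x_j\le|F|-1$. Also impose $x\le\mathbf 1$.

Every such $F$ has at least two elements. Rows from (a) meet one block. Rows from (b) meet both blocks of an edge, and each edge has such a row (take $X_u=X_v=\Gamma$). So the interaction graph is $G$.

**Value of the closure.** The point $\bar x=\theta\mathbf 1$ lies in $P^{LP}$, because $\theta|F|\le|F|/2\le|F|-1$. Given an $i$-line $L$, the choice $X_v=L$ for $v\in S_i$ and $X_v=\emptyset$ otherwise is feasible. By (F1), the average of these solutions over all $i$-lines agrees with $\bar x$ on $N(S_i)$. By (F3), $\bar x\in P^{\mathcal V}$. Hence $z^{\mathcal V}\ge\theta t^dw(V)=t\eta$.

**Integer value.** For a feasible solution, let $B=\{v:|X_v|\ge2\}$. By (a) and (F2), each $X_v$ with $v\in B$ lies in a unique line, and the direction $i$ of that line satisfies $v\in S_i$. By (b), adjacent nodes of $B$ have the same line. Each component of $G[B]$ therefore lies inside some $S_i$, so the components form a mixed stable set. The solution has value at most
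$$t\,w(B)+w(V\setminus B)\le t+\eta.$$

Also $z^I>0$, since $w\ne0$ and all unit vectors are feasible. Thus $z^{\mathcal V}/z^I\ge t\eta/(t+\eta)$, which tends to $\eta$ as $t\to\infty$. $\blacksquare$

### 4.2 Proofs for covering problems

#### 4.2.1 Proof of Theorem 7

For $S\in\mathcal F$, let $p^S$ minimize $c^Tx_S$ over $P$. Then $c^Tx_S\ge c^Tp^S_S$ is a sparse cut on $N(S)$.

As in [1], let $r$ be the coordinatewise maximum of the vectors $p^S_S$. It satisfies the integrality constraints and the variable bounds. Each row belongs to a block $v$ in some $S\in\mathcal F$. That row is supported on $N(S)$, so $p^S_S$ satisfies it, and hence so does $r$. Thus $r\in P$, and for every $x\in P^{\mathcal V}$,
$$
z^I\le c^Tr\le\sum_{S\in\mathcal F}c^Tp^S_S\le\sum_{S\in\mathcal F}c^Tx_S\le f\,c^Tx.
$$

For the last assertion, let $\mathcal F$ consist of the members of $\bar\eta^{\mathcal V}(G)$ mixed stable sets covering $V$. Within one mixed stable set the sets $N(S)$ are disjoint, so we may take $f=\bar\eta^{\mathcal V}(G)$. $\blacksquare$

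#### 4.2.2 Proof of Theorem 8

Take the grid with $d=K$. There is a first-stage variable $x_a\in\mathbb Z_+$ of cost $1$ for each $a\in\Gamma$. Scenario $i$ has one variable $s_i\in\mathbb Z_+$ of cost $Kt$, and the rows
$$
s_i+\sum_{a\in T}x_a\ge1\qquad\text{for every $T\subseteq\Gamma$ with exactly one point on each $i$-line.}
$$
When $s_i=0$, these rows hold exactly when the support of $x$ contains an entire $i$-line. Indeed, a violated row amounts to a choice of one zero of $x$ on every $i$-line.

A feasible solution with $s\ne0$ costs at least $Kt$. One with $s=0$ contains a line in each direction, so by (F2) it costs at least $Kt-\binom K2$. Thus $z^I\ge Kt-\binom K2$.

The point $(x,s)=(\theta\mathbf 1,0)$ costs $t$, and it lies in $P^{LP}$ because $\theta|T|=1$. Fix $i$. Choosing an $i$-line for $x$, with $s_i=0$ and all other $s_j=1$, gives a feasible solution. By (F1), the average of these solutions agrees with our point on the variables $(x,s_i)$. By (F3), $z^{\mathcal V}\le t$. Taking $t$ large proves the theorem. $\blacksquare$

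### 4.3 Proofs for packing-type problems with an arbitrary matrix

#### 4.3.1 Proof of Theorem 9

Since $c\ge0$ and the variables are nonnegative, $c^Tx_S\le z^I$ is a sparse cut on $N(S)$ for every $S\in\mathcal V$. For $x\in P^{\mathcal V}$ and $y$ optimal in (2),
$$c^Tx\le\sum_{S\in\mathcal V}y_S\,c^Tx_S\le\rho(\mathcal V)\,z^I.$$
To bound $\rho(\mathcal V)$, cover $V$ by a largest set $S\in\mathcal V$ and one further set for each node outside $S$. This uses at most $1+|V|-|S|\le|V|+1-D_{\mathcal V}$ sets. As $z^I\ge0$, the second inequality follows. $\blacksquare$

#### 4.3.2 Proof of Theorem 10

Enumerate $\mathcal V$ as in Section 4.1.2 and take $t=2$. Duality applied to (2) gives rational $w\ge0$ with $w(V)=\rho(\mathcal V)$ and $w(S_i)\le1$ for all $i$.

Block $v$ has integer variables $(x^v,s_v)\in\mathbb Z_+^\Gamma\times\mathbb Z_+$. For each $i$ and each $i$-line $L$, form the point $(\chi_L,\sigma)$, where $\chi_L$ is the incidence vector of $L$, and $\sigma$ is $1$ if $v\in S_i$ and $0$ otherwise. Let $Q_v$ be the convex hull of these points. We maximize $\sum_vw_vs_v$ subject to $(x^v,s_v)\in Q_v$ for every node and $x^u=x^v$ for every edge. The interaction graph is $G$.

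The only integer points of the $0/1$ polytope $Q_v$ are the points that define it. Since $G$ is connected, a feasible solution therefore uses the same line in all blocks. If this is an $i$-line, the value is $w(S_i)$. Hence $z^I\le1$.

Now set $x^v=\theta\mathbf 1$ and $s_v=1$ for all $v$. On $N(S_i)$, this point agrees with the average of the solutions given by the $i$-lines. Since $\mathcal V$ covers $V$, each of its blocks lies in the corresponding $Q_v$. It also satisfies the edge equations, so by (F3) it lies in $P^{\mathcal V}$. Thus $z^{\mathcal V}\ge\rho(\mathcal V)$, and Theorem 9 forces equality in both estimates. $\blacksquare$
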